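# Proportional Representation Without Individual Fidelity in Simulation-Augmented Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-augmented generation (SAGE) answers a normative question with $k$ simulated viewpoints chosen to represent a human population proportionally. Its existing guarantees require every simulation to be accurate, and they hold for one prompt at a time. We remove both restrictions.

First, we show that one-dimensional marginals suffice. Suppose that in each direction of the embedding space, the simulated and human distributions agree up to a shift $\gamma$ and an inverse-polynomial mass in $k$. For fixed $\delta>0$, a polynomial-time router that sees only the simulations then gives every human group of diameter $t$ its full quota of representatives within distance $(1+\delta)t+\mathrm{poly}(k)\gamma$. The bound is independent of the dimension and the population size, and no simulation needs to resemble any human.

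Second, when prompts act as affine contractions, one random pool of $\tilde O(k^4/\gamma^2)$ individuals achieves distance $t+\gamma$ on all prompts simultaneously. This requires combining simulations at inference time. A router that only selects from a fixed pool needs $\exp(\Omega(\gamma^{-2/5}))$ personas, even if they are synthetic and $k=2$.

## 1. Introduction

A system that advises people on contested questions should be able to say whose views its answer reflects. Kraiczy et al. (2026) give this requirement a formal meaning for SAGE. They simulate $n$ out of $m$ humans, route each prompt to $k$ of the simulations, and judge the resulting slate by *proportionally representative fairness* (PRF; Aziz et al., 2024).

Two theorems support their design.¹ Their Theorem 4.2 tolerates errors in the embeddings, but its bound depends on the largest individual error. Their Theorem 4.3 passes from a sample to the population, but for a prompt fixed before the sample is drawn. In deployment, some simulations will be badly wrong, and prompts arrive after the pool has been built. The authors leave open how routing should handle heterogeneous fidelity.

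¹Theorem numbers refer to their conference submission. The later arXiv version also measures fidelity by a maximum over individuals and fixes the prompt in its population transfer theorem.

### 1.1. Overview of Approach

We ask what a simulated population must get right for its slate to represent the real one.

**Formalizing fidelity.** In a spatial model, the people who prefer one response to another form a halfspace. We require only that each halfspace hold about the right share of the simulations. This is the accuracy of a poll on a single question. We assume no matching between simulations and humans, and we make no separate assumption about joint answers to several questions.

**Recovering representation.** PRF concerns joint events, such as lying in one ball and outside $k$ others. We approximate such an event by an average of one-dimensional functions whose coefficients are polynomial in $k$. On its own, this leaves an error proportional to $\sqrt d$ in dimension $d$. We remove that factor by computing a subspace of dimension $\mathrm{poly}(k)$ that passes close to the mean of every large group, at every scale.

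### 1.2. Our Contributions

1. **Representation from marginals.** Marginal fidelity implies PRF with exact quotas, a distance factor of $1+\delta$, and a dimension-free additive error. When the marginals have no shift, it implies exact PRF (Theorem 4.1 and Corollary 4.2).
2. **Heterogeneous fidelity.** The largest individual error can be replaced by the spectral norm of the errors, at a cost polynomial in $k$. The router need not know which simulations are unreliable (Corollary 4.3).
3. **One pool for all prompts.** A random pool whose size is independent of the population size and of every dimension serves all contractive affine prompts at once (Theorem 5.1).
4. **A separation between combining and selecting.** A router restricted to selection needs most of the population, or exponentially many synthetic personas, to do the same (Theorem 5.2).

## 2. Related Work

**Social choice.** Proportional clustering begins with Chen et al. (2019). PRF and the spatial expanding approval rule (SEAR) are due to Aziz et al. (2024). Kellerhals and Peters (2024) and He et al. (2026) study related metric axioms. Chen et al. (2019) and Kehne (2026) prove sampling guarantees for a single fixed instance. We use the usual budget argument for SEAR and the standard gap between the Hare and Droop quotas. The packing rule in Appendix C adapts the greedy rule of Jung et al. (2020).

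**Robust statistics and geometry.** Marginals determine a distribution (Cramér and Wold, 1936), but in high dimensions approximate marginals do not determine it approximately. Distances based on marginals are used in robust estimation (Zhu et al., 2022) and have dimension-free sampling rates (Boedihardjo, 2024). Our transfer lemma combines random projection (Johnson and Lindenstrauss, 1984; Arriaga and Vempala, 2006) with a Fourier representation in the style of Barron (1993).

Our subspace algorithm adapts the filter of Diakonikolas et al. (2021) for list-decodable mean estimation (Charikar et al., 2017). There the data are assumed to contain a subset of bounded covariance. Here the group is never observed, and its scale is unknown.

Fixed persona pools are related to weak $\varepsilon$-nets (Adiprasito et al., 2020; Bhore et al., 2026). Approximate nets for halfspaces have polynomial size in every dimension (Alon et al., 2026). Theorem 5.2 shows that this fails for affine subspaces.

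**Pluralism in LLMs.** Marginal fidelity is a geometric form of distributional pluralism (Sorensen et al., 2024). Our lower bound on fixed personas is relevant to designs built on prespecified community models (Feng et al., 2024).

## 3. Fidelity in the Viewpoint Embedding Space

Fix a prompt. The humans have viewpoint embeddings $v_1,\dots,v_m\in\mathbb R^d$, with uniform distribution $\mu$. The router sees only simulated or predicted embeddings $x_1,\dots,x_n\in\mathbb R^d$, with uniform distribution $\nu$. Embeddings need not have unit length. A *slate* is a multiset of $k$ points of $\mathbb R^d$.

### 3.1. Representation Guarantees

For $\ell\in[k]$, a group $S$ of humans is *$\ell$-large* if $|S|\ge \ell m/k$. It is *$t$-cohesive* if its embeddings have diameter at most $t$. Let $R(S)$ be the radius of their smallest enclosing ball. By Jung's theorem, a $t$-cohesive group has $R(S)\le t/\sqrt2$.

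**Definition 3.1 (Service).** A slate *serves* an $\ell$-large group $S$ *within* $\rho$ if at least $\ell$ of its entries $c$ satisfy $\min_{i\in S}\|v_i-c\|\le\rho$. It satisfies *PRF* if, for all $\ell$ and $t$, it serves every $\ell$-large, $t$-cohesive group within $t$.

### 3.2. Marginal Fidelity

**Definition 3.2 (Marginal Fidelity).** The distribution $\nu$ is *$(\eta,\gamma)$-faithful* to $\mu$ if, for every unit vector $u$ and every $s\in\mathbb R$,
$$\nu\{x:\langle u,x\rangle\le s+\gamma\}\ \ge\ \mu\{x:\langle u,x\rangle\le s\}-\eta .$$

A uniform bound $\|x_i-v_i\|\le\gamma$ implies $(0,\gamma)$-fidelity. Marginal fidelity allows much larger individual errors.

**Example 3.3.** Put all humans at the origin and the simulations at the $d$ standard basis vectors. A unit vector has at most $1/\gamma^2$ coordinates above $\gamma$, so $\nu$ is $(\eta,1/\sqrt{\eta d})$-faithful. Yet every simulation is at distance $1$ from every human. A router that only selects simulations must therefore lose a factor of order $\sqrt d$.

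Some accuracy in mass is necessary.

**Example 3.4.** Let $\nu$ be uniform on $k+1$ distinct points. Any slate omits one of them. Let $\mu$ give that point mass $1/k$ and divide the rest evenly. Then $\nu$ is $(\frac1{k(k+1)},0)$-faithful, and the slate violates every multiplicative relaxation of PRF. So $\eta$ must be polynomially small in $k$.

## 4. Marginals Suffice for Representation

The router changes SEAR in three ways. It projects the embeddings, admits averages as candidates, and lowers the price of a slot.

> **Denoise-Then-Select**
>
> **Input:** embeddings $x_1,\dots,x_n$, slate size $k$, accuracy $\delta\in(0,1]$, resolution $\gamma_0>0$. Set $\delta_0=\delta/8$.
>
> 1. **Denoise.** Compute the subspace $V$ of Lemma 4.5 with parameters $\alpha=1/(9k^3)$, $\delta_0$ and $\gamma_0$. Let $P$ be the orthogonal projection onto $V$, and put $y_i=Px_i$.
> 2. **Form candidates.** Take all averages of $\lceil\delta_0^{-2}\rceil$ of the $y_i$, with repetition allowed.
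> 3. **Run SEAR.** Give each $y_i$ budget $1/n$, and set the price to $q=2/(2k+1)$. Grow closed balls around the candidates at a common rate. Whenever a ball holds budget at least $q$, buy its center and charge a total of $q$ to the points in it. A candidate may be bought repeatedly.
> 4. **Return** the purchased centers.

Since $kq<1<(k+1)q$, exactly $k$ purchases are made.

**Theorem 4.1 (Representation from Marginals).** *There is an absolute constant $C$ such that the following holds with $\Gamma=(2k)^{C/\delta^2}$. Suppose that $\nu$ is $(\eta,\gamma)$-faithful to $\mu$ with $\eta\le1/\Gamma$. Let $\ell\in[k]$, and let $S$ be any $\ell$-large group of humans.*

*(a) If all $\|x_i\|\le1$ and $\gamma_0\le\gamma$, Denoise-Then-Select serves $S$ within*
$$(\sqrt2+\delta)R(S)+\Gamma\gamma .$$

*(b) If Step 1 uses $V=\mathbb R^d$, it serves $S$ within $(1+\delta)R(S)+\Gamma\sqrt d\,\gamma$.*

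*(c) If $V=\mathbb R^d$ and the only candidates are the $x_i$, it serves $S$ within $(2+\delta)R(S)+\Gamma\sqrt d\,\gamma$.*

*The router uses $n^{O(1/\delta^2)}\,\mathrm{poly}(k,d)$ arithmetic operations in Steps 2–4. In case (a), Step 1 adds $O(1+\gamma_0^{-2})$ rounds, each forming and diagonalizing a $d\times d$ matrix.*

The norm bound in (a) is a choice of units. The router does not need to know $\gamma$, since one run works for every $\gamma\ge\gamma_0$. Part (c) covers ordinary selection, and Example 3.3 shows that its factor $\sqrt d$ is necessary.

**Corollary 4.2 (PRF).** *In case (a), every $\ell$-large, $t$-cohesive group is served within $(1+\delta)t+\Gamma\gamma$. If $\gamma=0$ and $\eta\le(2k)^{-C'}$ for a suitable absolute constant $C'$, case (b) with $\delta=0.4$ satisfies PRF exactly.*

*Proof.* Substitute $R(S)\le t/\sqrt2$, and note that $1.4<\sqrt2$. ∎

**Corollary 4.3 (Heterogeneous Fidelity).** *Let $n=m$ and $x_i=v_i+e_i$, with $\|x_i\|\le1$. Suppose that a set $I$ containing all but a $1/(2\Gamma)$ fraction of the agents satisfies*
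$$\frac1n\sum_{i\in I}e_ie_i^\top\preceq\sigma^2\,\mathrm{Id},$$
*where $\sigma\ge\gamma_0$. Then every $\ell$-large, $t$-cohesive group is served within $(1+\delta)t+\sqrt2\,\Gamma^{3/2}\sigma$.*

*Proof.* By Chebyshev's inequality, $\nu$ is $(1/\Gamma,\sigma\sqrt{2\Gamma})$-faithful. ∎

Errors therefore matter only to the extent that they line up. If they are orthogonal and have arbitrary lengths up to $1$, we may take $\sigma=1/\sqrt n$.

**The two main lemmas.** The first lemma turns marginal fidelity into fidelity on a ball with other balls removed.

**Lemma 4.4 (Transfer).** *Let $\nu$ be $(\eta,\gamma)$-faithful to $\mu$. Let $L:\mathbb R^d\to\mathbb R^{d'}$ be an affine map whose linear part has Frobenius norm $H$. Let $\delta\in(0,1]$, $\varepsilon\in(0,\frac12]$, $a\in\{1,2\}$ and $c_1,\dots,c_j\in\mathbb R^{d'}$, where $j\ge0$. Define*
$$K=\{y:\|y\|\le1,\ \|y-c_b\|\ge a+4\delta\ \text{ for all } b\},$$
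$$K^+=\{y:\|y\|\le1+\delta,\ \|y-c_b\|>a+3\delta\ \text{ for all } b\}.$$
*Then, for an absolute constant $C_1$,*
$$\nu(L^{-1}K^+)\ \ge\ \mu(L^{-1}K)-\varepsilon-\Big(\frac{j+1}{\varepsilon}\Big)^{C_1/\delta^2}(\eta+\gamma H).$$

The dimension enters only through $H$. The second lemma lets us keep $H$ small.

**Lemma 4.5 (One Subspace for All Scales).** *There is an absolute constant $C_2$ with the following property. Given $x_1,\dots,x_n$ in the unit ball and parameters $\alpha\in(0,\frac12]$, $\delta\in(0,1]$, $\gamma_0>0$, one can compute in $O(1+\gamma_0^{-2})$ rounds a subspace $V$ of dimension at most $\Gamma_2=(\alpha\delta)^{-C_2}$. If $\nu$ is $(\eta,\gamma)$-faithful to $\mu$ with $\eta\le1/\Gamma_2$ and $\gamma\ge\gamma_0$, then every group $T$ of at least $\alpha m$ humans, with mean embedding $\bar v$, satisfies*
$$\operatorname{dist}(\bar v,V)\le\delta\max_{i\in T}\|v_i-\bar v\|+\Gamma_2\gamma .$$

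Appendix A proves the lemmas, and Appendix B proves Theorem 4.1.

## 5. One Pool Serves Every Prompt

To reason about all prompts at once, we need a model of how they are related. Give each human a latent vector $\theta_i$ in the unit ball of $\mathbb R^D$. A *prompt* is an affine map $p$ into a Euclidean space of any dimension, and $v_i=p(\theta_i)$. The prompt is *contractive* if its linear part has operator norm at most $1$.

The pool consists of $n$ independent uniform draws from the population. On prompt $p$, the router sees only the $n$ embeddings of the pool members. The prompt may be chosen with full knowledge of the pool.

**Theorem 5.1 (Universal Pools).** *Let $\gamma,\delta\in(0,1]$ and $\zeta\in(0,\frac12]$. For each row below, there are a router and a pool size of the stated order with the following property. With probability at least $1-\zeta$, on all prompts of the stated kind simultaneously, every $\ell$-large, $t$-cohesive group is served within the stated distance.*

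| | Prompts | Pool size | Distance | Router |
|---|---|---|---|---|
| (i) | contractive | $O\big(k^4\gamma^{-2}\log\frac{2k}\gamma+k^3\log\frac1\zeta\big)$ | $t+\gamma$ | no time bound claimed |
| (ii) | contractive | $(2k)^{O(1/\delta^2)}\big(\gamma^{-2}+\log\frac1\zeta\big)$ | $(1+\delta)t+\gamma$ | polynomial for fixed $\delta$ |
| (iii) | all affine | $(2k)^{O(1)}\big(D+\log\frac1\zeta\big)$ | $t$ | polynomial |

By comparison, Theorem 4.3 of Kraiczy et al. covers one prompt, uses a pool that grows with $\log m$, relaxes the group size, and gives distance $2t$.

The routers in Theorem 5.1 return points that need not be embeddings of pool members. The next theorem shows that this is essential. A *persona* is any vector $z\in\mathbb R^D$, and its response to prompt $p$ has embedding $p(z)$.

**Theorem 5.2 (Limits of Selection).** *Let $k\ge2$.*

*(a) For every $m$ there is a population of size $m$ with the following property. For every pool of $n\le m/2$ individuals, some contractive prompt puts the entire pool at distance $1$ from a $1$-large, $0$-cohesive group.*

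*(b) For every $N\ge2$ there is a population with the following property. For every set of $N$ personas, some contractive prompt puts all of them at distance $\Omega((\log N)^{-5/2})$ from a $1$-large, $0$-cohesive group.*

*(c) In the setting of (a), every deterministic router that sees only the pool's embeddings leaves such a group at distance at least $1/\sqrt n$ from its slate on some contractive prompt.*

By (b), selection with additive error $\gamma$ needs $\exp(\Omega(\gamma^{-2/5}))$ personas, whatever multiplicative loss is allowed. For fixed $k$ and $\delta$, Theorem 5.1(ii) needs only $O(\gamma^{-2})$ individuals. By (c), this dependence on $\gamma$ is optimal. The population in (c) has $D=m$, so the linear dependence on $D$ in (iii) is optimal as well. The proofs are in Appendices C and D.

## 6. Discussion

A simulated population can support proportional representation even when none of its members is accurate, provided its answer shares are accurate one question at a time. The same viewpoint yields pools that remain valid when prompts are chosen after the pool.

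**Limitations.**

- The exponent in $\Gamma$ is large and has not been optimized, and we report no experiments.
- Marginal fidelity must hold in every direction, which a fixed list of survey questions does not certify.
- Except in Theorem 4.1(c), the slate consists of target embeddings. A generator must realize them as text, and its error adds to our bounds.
- Section 5 concerns embeddings before any normalization. If all embeddings are unit vectors, balls are cut out by halfspaces, so marginal fidelity is a stronger assumption there.

**Future work.** We do not know whether $\delta$ can be removed from Corollary 4.2 while keeping $\Gamma$ polynomial. The optimal power of $k$ in Theorem 5.1(i) is also open, as is an efficient router for that row.

**Broader impacts.** A combined viewpoint may be one that no individual holds. A system using these routers should label its outputs as composites and should not attribute them to particular people.

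## A. Proofs of the Main Lemmas

### A.1. Proof of Lemma 4.4

**One direction.** Fix a unit vector $u$, and let $F_\mu,F_\nu$ be the distribution functions of $\langle u,x\rangle$. Applying fidelity to $u$ and $-u$ gives
$$F_\mu(s-\gamma)-\eta\le F_\nu(s)\le F_\mu(s+\gamma)+\eta .$$
Hence $|F_\nu(s)-F_\mu(s)|\le\eta+F_\mu(s+\gamma)-F_\mu(s-\gamma)$, and the last difference integrates to $2\gamma$. For a continuously differentiable $h:\mathbb R\to\mathbb C$, integration by parts now yields
$$\big|\mathbb E_\mu h(\langle u,x\rangle)-\mathbb E_\nu h(\langle u,x\rangle)\big|\le\eta\|h'\|_1+2\gamma\|h'\|_\infty. \tag{1}$$

**A randomized test for $K$.** Let $J=\lceil C_0\delta^{-2}\ln((j+1)/\varepsilon)\rceil$, where $C_0$ is a large absolute constant. Take three independent random objects:

- a $J\times d'$ matrix $G$ with independent $N(0,1/J)$ entries;
- a vector $z\sim N(0,\mathrm{Id}_J/J)$;
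- a scalar $\tau\sim N(0,1/J)$.

Write $g(s)=s^2+1$ and define
$$A_G=\{w\in\mathbb R^J:\|w\|^2\le g(1+\delta/2),\ \|w-Gc_b\|^2\ge g(a+7\delta/2)\text{ for all }b\}.$$
For $y\in\mathbb R^{d'}$, put $Y=(1+\tau)Gy+z$ and $f(y)=\Pr[Y\in A_G]$. We claim that
$$\mathbf 1_K-\varepsilon/2\ \le\ f\ \le\ \mathbf 1_{K^+}+\varepsilon/2. \tag{2}$$

Fix $y$ and set $c_0=0$. Given $\tau$, each ratio
$$\frac{\|Y-Gc_b\|^2}{g(\|(1+\tau)y-c_b\|)},\qquad 0\le b\le j,$$
is distributed as $\chi_J^2/J$. We use the Gaussian tail bound and the inequality $\Pr[|\chi^2_J/J-1|>s]\le2e^{-Js^2/8}$ for $0<s<1$. With probability at least $1-\varepsilon/2$, all these ratios lie within $1\pm\delta/30$ and $|\tau|\le\delta/8$. Also,
$$g(s+\delta/4)\ge(1+\delta/13)\,g(s)\qquad\text{for }1\le s\le6.$$
On this event, a distance that clears one of the thresholds $1+\delta/2$ or $a+7\delta/2$ by at least $\delta/4$ is therefore classified correctly by the corresponding test in $A_G$. There are three cases.

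- If $y\in K$, then $\|(1+\tau)y\|\le1+\delta/4$ and $\|(1+\tau)y-c_b\|\ge a+15\delta/4$ for all $b\ge1$. So $Y\in A_G$.
- If $\|y\|>1+\delta$, then $\|(1+\tau)y\|\ge1+3\delta/4$. So $Y\notin A_G$.
- If $\|y\|\le1+\delta$ and $\|y-c_b\|\le a+3\delta$ for some $b\ge1$, then $\|(1+\tau)y-c_b\|\le a+13\delta/4$. So $Y\notin A_G$.

This proves (2).

**The test is an average of one-dimensional functions.** For fixed $G$, the function $w\mapsto\Pr_z[w+z\in A_G]$ is the convolution of $\mathbf 1_{A_G}$ with a Gaussian density. By Fourier inversion,
$$\Pr_z[w+z\in A_G]=(2\pi)^{-J}\!\int\widehat{\mathbf 1_{A_G}}(\xi)\,e^{-\|\xi\|^2/(2J)}e^{i\langle\xi,w\rangle}\,d\xi=\mathbb E_\xi\big[F(G,\xi)e^{i\langle\xi,w\rangle}\big].$$
Here $\xi\sim N(0,J\,\mathrm{Id}_J)$ is independent of everything else, and $F(G,\xi)=(J/2\pi)^{J/2}\,\widehat{\mathbf 1_{A_G}}(\xi)$.

The set $A_G$ lies in a ball of radius $2$, whose volume is at most $2^J(2\pi e/J)^{J/2}$. Thus $|F|\le(2\sqrt e)^J\le4^J$. Substituting $w=(1+\tau)Gy$ and averaging over $\tau$ and $G$ gives
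$$f(y)=\mathbb E_{G,\xi}\big[F(G,\xi)\,h(\langle\xi,Gy\rangle)\big],\qquad h(s)=e^{is-s^2/(2J)}.$$
The random dilation $\tau$ is what makes $h'$ integrable. We have $\|h'\|_\infty\le2$ and $\|h'\|_1\le\sqrt{2\pi J}+2\le5\sqrt J$.

**Conclusion.** Let $L_0$ be the linear part of $L$. For fixed $(G,\xi)$, the function $x\mapsto h(\langle\xi,GLx\rangle)$ depends on a single direction. Along that direction, its derivative has $L_1$ norm at most $5\sqrt J$ and supremum at most $2\kappa$, where $\kappa=\|L_0^\top G^\top\xi\|$. Since $\mathbb E\kappa^2=JH^2$, inequality (1) gives
$$|\mathbb E_\mu f(Lx)-\mathbb E_\nu f(Lx)|\le4^J\big(5\sqrt J\,\eta+4\sqrt J\,\gamma H\big)\le\Big(\frac{j+1}\varepsilon\Big)^{C_1/\delta^2}(\eta+\gamma H).$$
Together with (2), this proves the lemma. ∎

### A.2. Proof of Lemma 4.5

**The algorithm.** Set
$$\beta=\alpha\delta^2/63,\qquad \omega=e^{-8}\beta/2,\qquad r=\lceil128/(\omega\delta^2)\rceil .$$
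Start with the matrix $A_0=0$. In round $j$, give simulation $i$ the weight $w_{ij}=\frac1n\exp(-x_i^\top A_jx_i)$, and put
$$W_j=\sum_iw_{ij},\qquad \Sigma_j=\sum_iw_{ij}x_ix_i^\top .$$
Let $\lambda_1\ge\dots\ge\lambda_r$ be the top eigenvalues of $\Sigma_j$, padded with zeros if $d<r$. Let $U_j$ be the span of corresponding orthonormal eigenvectors $u_b$ with $\lambda_b>0$. If $\lambda_r\le\gamma_0^2$, stop. Otherwise set
$$B_j=\sum_{b\le r}u_bu_b^\top/\lambda_b,\qquad A_{j+1}=A_j+\gamma_0^2B_j .$$
For each value taken by $\lfloor W_j/\omega\rfloor$, *keep* the last round with that value. Return the sum $V$ of the subspaces $U_j$ over the kept rounds.

In an update, $\gamma_0^2\,x_i^\top B_jx_i\le1$. Since $1-e^{-s}\ge s/2$ on $[0,1]$,
$$W_j-W_{j+1}\ge\tfrac12\gamma_0^2\operatorname{tr}(B_j\Sigma_j)=\tfrac12\gamma_0^2r.$$
There are therefore at most $2/(\gamma_0^2r)$ updates. Moreover, $\dim V\le r(1/\omega+1)\le\Gamma_2$ when $C_2$ is large.

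**Setup for one group.** Fix $T$, and write
$$t=\max_{i\in T}\|v_i-\bar v\|,\qquad E=\delta t+\Gamma_2\gamma,\qquad\Lambda=\omega E^2/16 .$$
For large $C_2$ we have $\Lambda>\gamma_0^2$, so there is a first round $j^*$ with $\lambda_r(\Sigma_{j^*})<\Lambda$. Before that round, $\|B_j\|\le1/\Lambda$ and $\operatorname{tr}B_j\le r/\Lambda$. The bound on the number of updates gives
$$\|A_j\|\le\frac2{r\Lambda},\qquad\operatorname{tr}A_j\le\frac2\Lambda\qquad(j\le j^*). \tag{3}$$
Call a round $j\le j^*$ *safe* if $v_i^\top A_jv_i\le1$ for all $i\in T$.

**Claim.** *Let round $j$ be safe, and let $u$ be a unit vector with $s=\langle u,\bar v\rangle\ge E$. Then the simulations with $\langle u,x_i\rangle\ge s/4$ have total weight at least $2\omega$ in round $j$.*

*Proof.* Over $T$, the values $\langle u,v_i\rangle$ have mean $s$ and are at most $s+t$, where $t\le s/\delta$. So at least a fraction $\frac{s/2}{t+s/2}\ge\delta/3$ of them lie in $[s/2,s+t]$.

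Cover this range, starting from its left end, by at most $7/\delta$ intervals of length $s/4$. One interval, with midpoint $s_0\ge5s/8$, contains the values of members of $T$ of total $\mu$-mass at least $\alpha\delta^2/21=3\beta$. These members satisfy $\|Lv_i\|\le1$, where
$$Lx=\tfrac1{\sqrt2}\Big(A_j^{1/2}x,\ \tfrac8s\big(\langle u,x\rangle-s_0\big)\Big).$$
By (3), the Frobenius norm $H$ of the linear part satisfies $H^2\le1/\Lambda+32/E^2\le48/(\omega E^2)$. Hence $\gamma H\le7/(\Gamma_2\sqrt\omega)$.

Apply Lemma 4.4 with no removed balls, accuracy $1$ and $\varepsilon=\beta$. For large $C_2$ its last error term is at most $\beta$, so $\nu\{\|Lx\|\le2\}\ge\beta$. Each such simulation has $x^\top A_jx\le8$ and $\langle u,x\rangle\ge s_0-3s/8\ge s/4$. Their total weight is at least $e^{-8}\beta=2\omega$. ∎

**Every round up to $j^*$ is safe.** We argue by induction, showing also that $\bar v^\top B_j\bar v\le16/\omega$ for $j<j^*$. Suppose this inequality holds in all rounds before $j\le j^*$. Then, using (3) and $t\le E/\delta$,
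$$\bar v^\top A_j\bar v\le\frac{32}{r\omega}\le\frac14,\qquad t^2\|A_j\|\le\frac{32}{r\omega\delta^2}\le\frac14 .$$
The triangle inequality for the seminorm defined by $A_j$ shows that round $j$ is safe.

If $j<j^*$, we use
$$\bar v^\top B_j\bar v=\max_{u\in U_j,\ \|u\|=1}\frac{\langle u,\bar v\rangle^2}{u^\top\Sigma_ju}.$$
When $|\langle u,\bar v\rangle|<E$, the ratio is at most $E^2/\Lambda=16/\omega$. Otherwise the Claim, applied to $u$ or $-u$, bounds it by $8/\omega$. This completes the induction.

**Conclusion.** Let $j\ge j^*$ be the kept round with $\lfloor W_j/\omega\rfloor=\lfloor W_{j^*}/\omega\rfloor$. Suppose that $s=\operatorname{dist}(\bar v,U_j)>E$, and choose a unit vector $u\perp U_j$ with $\langle u,\bar v\rangle=s$.

By the Claim, the simulations with $\langle u,x_i\rangle\ge s/4$ have weight at least $2\omega$ in round $j^*$. Weights only decrease, and the total loss up to round $j$ is less than $\omega$. Therefore $u^\top\Sigma_ju\ge\omega s^2/16>\Lambda$.

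On the other hand, $u\perp U_j$ and $\Sigma_j\preceq\Sigma_{j^*}$ give $u^\top\Sigma_ju\le\lambda_r(\Sigma_j)<\Lambda$. This contradiction proves that $\operatorname{dist}(\bar v,V)\le E$. ∎

## B. Proof of Theorem 4.1

Set $a=1$ in cases (a) and (b), and $a=2$ in case (c). Put
$$\varepsilon=\frac1{9k^2},\qquad\alpha=\frac\varepsilon k,\qquad\Gamma_1=\frac2\varepsilon\Big(\frac{k+1}\varepsilon\Big)^{C_1/\delta_0^2}.$$
Let the smallest ball enclosing $S$ have center $c$ and radius $R$. Fix any $R_1>R+\Gamma_1\gamma\sqrt{\dim V}$, and let $\rho=(a+3\delta_0)R_1$.

For each purchase $c_b$ made at radius at most $\rho$, define
$$T_b=\{i\in S:\|Pv_i-c_b\|<(a+4\delta_0)R_1\}.$$
Call the purchase *near* if $|T_b|\ge\alpha m$, and *far* otherwise.

**At least $\ell$ purchases are near.** Suppose not. Apply Lemma 4.4 with accuracy $\delta_0$, the map $Lx=P(x-c)/R_1$, and the centers $(c_b-Pc)/R_1$ of the far purchases.

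Removing the far sets $T_b$ from $S$ leaves mass at least $\ell/k-\varepsilon$, all of it in $L^{-1}K$. Since $H=\sqrt{\dim V}/R_1$, we have $\gamma H\le1/\Gamma_1$. For large $C$, also $\eta\le1/\Gamma_1$. The set $Z=\{i:Lx_i\in K^+\}$ therefore has initial budget at least
$$\ell/k-3\varepsilon\ \ge\ \ell q .$$

Members of $Z$ are more than $\rho$ from every far center after projection, so they pay nothing for far purchases. Near purchases cost at most $(\ell-1)q$ in total. After all purchases at radius at most $\rho$, the set $Z$ thus still holds budget at least $q$.

The points $y_i$ with $i\in Z$ lie in a ball of radius $(1+\delta_0)R_1$. We show that some candidate is within $\rho$ of all of them.

- In case (c), any one of these points will do.
- In cases (a) and (b), the center of their smallest enclosing ball is a convex combination of them. Sample $\lceil\delta_0^{-2}\rceil$ points independently from that combination. Their average has mean squared distance at most $\delta_0^2(1+\delta_0)^2R_1^2$ from the center. So some candidate is within $(1+\delta_0)^2R_1\le\rho$ of all the points.

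SEAR would buy this candidate at radius at most $\rho$, a contradiction.

**Near purchases serve $S$.** In cases (b) and (c), $P$ is the identity. Each near center is then within $(a+4\delta_0)R_1$ of a member of $S$.

In case (a), let $\bar v$ be the mean embedding of $T_b$. All members of $T_b$ are within $2R$ of $\bar v$, and their mean squared distance from it is at most $R^2$. Lemma 4.5 gives $\operatorname{dist}(\bar v,V)\le2\delta_0R+\Gamma_2\gamma$. Since $c_b\in V$, splitting along $V$ and $V^\perp$ gives
$$\frac1{|T_b|}\sum_{i\in T_b}\|v_i-c_b\|^2\le(1+4\delta_0)^2R_1^2+R^2+\operatorname{dist}(\bar v,V)^2 .$$
Some member of $S$ is therefore within
$$\sqrt2(1+4\delta_0)R_1+2\delta_0R+\Gamma_2\gamma$$
of $c_b$.

Finally, let $R_1$ decrease to $R+\Gamma_1\gamma\sqrt{\dim V}$. We have $(4\sqrt2+2)\delta_0\le\delta$. The quantities $\Gamma_1$, $\Gamma_2$ and, in case (a), $\dim V$ are all at most $(2k)^{O(1/\delta^2)}$. The three bounds follow. The running time follows from Lemma 4.5 and the number of candidates. ∎

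## C. Proof of Theorem 5.1

### C.1. Rows (ii) and (iii)

Let $\eta=1/\Gamma$.

For (iii), halfspaces in $\mathbb R^D$ have VC dimension $D+1$. A sample of size $O(\eta^{-2}(D+\log\frac1\zeta))$ therefore estimates all their masses within $\eta$, with probability at least $1-\zeta$ (Li et al., 2001). The preimage of a halfspace under an affine map is a halfspace, the empty set or the whole space. So the pool is $(\eta,0)$-faithful on every prompt, and Corollary 4.2 applies.

For (ii), let $\gamma'=\gamma/\Gamma$. Let $\varphi$ equal $1$ on $(-\infty,0]$, equal $0$ on $[\gamma',\infty)$, and be linear in between. Consider the functions $\varphi(\langle u,\theta\rangle-s)$ with $\|u\|\le1$ and $|s|\le1$. By the contraction inequality, their Rademacher complexity is $O(1/(\gamma'\sqrt n))$. Their sample means are thus uniformly accurate to within
$$O\Big(\frac1{\gamma'\sqrt n}+\sqrt{\frac{\log(1/\zeta)}n}\Big)$$
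with probability at least $1-\zeta$ (Bartlett and Mendelson, 2002). For the stated $n$, this is at most $\eta$.

A contractive prompt pulls a unit normal back to a vector of norm at most $1$, and thresholds outside $[-1,1]$ are trivial. So the pool is $(\eta,\gamma')$-faithful on every contractive prompt. Its embeddings have diameter at most $2$. After translating and rescaling, apply Corollary 4.2.

### C.2. Row (i)

It suffices to achieve distance $t+3\gamma$. A *test* is a set
$$\Pi=\bigcap_{b=1}^k\{\theta:\langle u_b,\theta\rangle\le s_b\},\qquad\|u_b\|\le1 .$$
Let $\Pi^\gamma$ be obtained by raising each $s_b$ by $\gamma$. In this subsection, $\mu$ and $\nu$ also denote the population and pool distributions in the latent space.

**The sampling event.** We show that, with probability at least $1-\zeta$, all tests and all $\ell\in[k]$ satisfy
$$\mu(\Pi)\ge\frac\ell k\quad\Longrightarrow\quad\nu(\Pi^\gamma)>\frac{\ell}{k+1}. \tag{4}$$

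Take $n$ divisible by $k$, and draw a second, independent sample of size $n$. If (4) fails for some $(\Pi,\ell)$, the second sample has at least $\ell n/k$ points in $\Pi$ with probability at least $1/2$. This holds because an integer mean of a binomial distribution is also its median.

Condition on the $n$ unordered pairs formed by the two samples. We may assume that $|s_b|\le1$. For each $b$, label a point positive if $\langle u_b,\theta\rangle\le s_b$ and negative if $\langle u_b,\theta\rangle>s_b+\gamma$, and ignore the other points.

The vectors $(\theta,1)$ have squared norm at most $2$. The vector $(-u_b,s_b+\gamma/2)$ has squared norm at most $13/4$ and separates the labels with margin $\gamma/2$. By the perceptron bound (Novikoff, 1962), a signed sum of at most $26/\gamma^2$ of the vectors $(\theta,1)$ also separates the labels.

Hence there is a family of at most $(4n+1)^{26k/\gamma^2}$ subsets of the $2n$ points, determined by the unordered pairs, with the following property. For every relevant test $\Pi$, some member $Z$ of the family contains all the points in $\Pi$ and only points in $\Pi^\gamma$.

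Let $A$ and $A'$ count the points of $Z$ in the first and second samples. The two events above give $A\le\ell n/(k+1)$ and $A'\ge\ell n/k$. These imply
$$A+A'\ge\frac nk,\qquad A'-A\ge\frac{A+A'}{2k+1}.$$
For fixed $Z$, the sum $A+A'$ is fixed, and $A'-A$ is a sum of at most $A+A'$ independent signs. By Hoeffding's inequality and a union bound, (4) fails with probability at most
$$2(4n+1)^{26k/\gamma^2}\exp\Big(-\frac{n}{2k(2k+1)^2}\Big).$$
This is at most $\zeta$ for the stated $n$. Contractive prompts pull tests back to tests, so (4) then holds in the embedding space of every such prompt.

**The router.** Call a nonempty compact convex set $K$ *$\ell$-plausible* if every test $\Pi\supseteq K$ satisfies $\nu(\Pi^\gamma)>\ell/(k+1)$. Call two sets *adjacent* if their distance is at most $2\gamma$.

The router builds a sequence $K_1,K_2,\dots$, with repetition allowed. A set is *eligible* if, for some $\ell\in[k]$, it is $\ell$-plausible and adjacent to fewer than $\ell$ of the sets already chosen. While eligible sets exist, the router chooses one whose circumradius is within $\gamma$ of the infimum. It returns the circumcenters, padded arbitrarily to $k$ entries.

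**At most $k$ sets are chosen.** Suppose that $K_1,\dots,K_{k+1}$ are chosen, with parameters $\ell_1,\dots,\ell_{k+1}$. Separate each nonadjacent pair by two parallel halfspaces more than $2\gamma$ apart. Intersecting the halfspaces that contain $K_b$ gives a test $\Pi_b\supseteq K_b$. The sets $\Pi_b^\gamma$ and $\Pi_{b'}^\gamma$ are disjoint whenever $K_b$ and $K_{b'}$ are nonadjacent.

Let $q'=\min_b\nu(\Pi_b^\gamma)/\ell_b$, which exceeds $1/(k+1)$. For $b=1,\dots,k+1$ in order, assign to $b$ an unused $\nu$-mass $q'$ from $\Pi_b^\gamma$, splitting atoms if needed. This is possible because only the at most $\ell_b-1$ adjacent predecessors have taken mass from that set. The total assigned mass exceeds $1$, a contradiction.

**Every group is served.** Let $S$ be $\ell$-large and $t$-cohesive, and let $K$ be the convex hull of its embeddings. By (4), $K$ is $\ell$-plausible. It remains eligible until $\ell$ sets adjacent to it have been chosen, so each of those sets has circumradius at most $t/\sqrt2+\gamma$.

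The center $c$ of each such set is therefore within $t/\sqrt2+3\gamma$ of a convex combination $y=\sum_{i\in S}\pi_iv_i$. It follows that
$$\sum_i\pi_i\|v_i-c\|^2=\|y-c\|^2+\frac12\sum_{i,i'}\pi_i\pi_{i'}\|v_i-v_{i'}\|^2\le\Big(\frac t{\sqrt2}+3\gamma\Big)^2+\frac{t^2}2\le(t+3\gamma)^2 .$$
Some member of $S$ is thus within $t+3\gamma$ of $c$. ∎

## D. Proof of Theorem 5.2

**Parts (a) and (c).** Let the latent vectors be the standard basis of $\mathbb R^m$, and let $I$ be the set of pool members. The humans outside $I$ form a $1$-large group.

For (a), let the prompt be the projection onto the coordinates in $I$. The group maps to the origin, and every pool member maps to a unit vector.

For (c), let $u$ be a unit vector in $\mathbb R^{k+1}$, and use the contractive prompt
$$p(\theta)=\frac{u}{\sqrt n}\Big(1-\sum_{i\in I}\theta^{(i)}\Big),$$
where $\theta^{(i)}$ is the $i$th coordinate. The pool maps to the origin, so the slate does not depend on $u$. The group maps to $u/\sqrt n$. Choose $u$ orthogonal to all $k$ slate entries.

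**Part (b).** Put $h=\lceil\log_2(8N)\rceil$ and $M=\lceil8h\ln(4N)\rceil$. The humans are the leaves of a complete binary tree of depth $h$. There is one coordinate for each node other than the root. A leaf's latent vector is $h^{-1/2}$ times the indicator of the non-root nodes on its path.

We will find a set $S$ containing at least half the leaves whose affine hull is far from every persona. Projecting a persona onto the affine hull of the population does not increase its distance to that of $S$. So we may assume that each persona $z$ lies in the affine hull of the population.

Give the root the value $1$, and give every other node $w$ the value $\sqrt h\,z^{(w)}$. The value of each internal node is then the sum of its children's values.

Start with the frontier consisting of the root's two children, and perform up to $M$ steps. In each step, pick a frontier node of largest value. If it is a leaf, mark it and stop. Otherwise replace it by its children.

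The frontier values always sum to $1$, and the frontier has at most $M+1$ nodes at each pick. So every picked node has value at least $1/(M+1)$. Each persona either marks a leaf or picks $M$ distinct nodes.

Delete all marked leaves, which form at most $1/8$ of the population. In addition, delete each non-root node independently with probability $1/(8h)$. Consider two bad events.

- Some persona has no deleted picked node. This has probability at most $Ne^{-M/(8h)}\le1/4$.
- More than $3/8$ of the leaves have a randomly deleted node on their path. The expected fraction is at most $1/8$, so this has probability at most $1/3$.

Fix an outcome in which neither occurs, and let $S$ consist of the leaves with no deleted node on their path. Then $S$ contains at least half the population. Every vector in its affine hull vanishes on the deleted coordinates. Each persona is therefore at distance at least
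$$\frac1{\sqrt h\,(M+1)}=\Omega\big((\log N)^{-5/2}\big)$$
from that hull.

Let the prompt be the orthogonal projection whose kernel is the direction space of this affine hull. It is contractive, it maps $S$ to a single point, and it puts every persona at least that far from the point. ∎
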